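# Metric entropy and the complexity of convex minimization with a fixed point constraint on Hadamard spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the number of evaluations needed to minimize a convex function over the fixed point set of a nonexpansive mapping on a Hadamard space. Suppose that a solution lies in a known bounded closed convex set with metric entropy $H$ at relative scale $\varepsilon^{11}$, and that a bound on the decrease of the function near that solution is known. Then $O(H^2/\log(1/\varepsilon))$ evaluations of the mapping, the function and its resolvent give a point whose relative residual and relative excess value are at most $\varepsilon$. In dimension $m$, $O(mH)$ evaluations suffice. Half-spaces need not be convex, and no unconstrained minimizer needs to be feasible. For $m\ge 9$ and small $\varepsilon$, we construct spaces on which both bounds are optimal for deterministic methods, up to absolute constants. Only evaluations are counted.

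*Key words and phrases.* Convex minimization, fixed point, cutting-plane method, centerpoint, oracle complexity.

2020 *Mathematics Subject Classification.* Primary 90C25; Secondary 47H09, 53C23, 68Q25.

## 1 Introduction

Given a Hadamard space $X$, a proper lower semicontinuous convex function $f\colon X\to\,]-\infty,\infty]$ and a nonexpansive mapping $T\colon X\to X$, consider the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in\operatorname{Fix}T. \tag{1.1}$$

Each evaluation of $T$ gives a cut, because every fixed point is at least as close to $Tx$ as to $x$. Kimura turned these cuts into a convergent method.

**Theorem 1.1** (Kimura [12, Theorem 3.3]). *Assume that all half-spaces $\{z\mid d(a,z)\le d(b,z)\}$ of $X$ are convex and that $S=\operatorname{argmin}_Xf\cap\operatorname{Fix}T$ is nonempty. Take $u,x_1\in X$ and positive numbers $\lambda_n$ increasing to $\infty$. Let $x_{n+1}$ minimize $\lambda_{n+1}f+d(u,\cdot)^2/2$ over*

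$$\bigcap_{j=1}^n\{z\in X\mid d(Tx_j,z)\le d(x_j,z)\}.$$

*Then $\{x_n\}$ converges to the point of $S$ nearest to $u$.*

Both assumptions are restrictive. Among Hadamard manifolds the first forces constant curvature, by Busemann's theorem on bisectors; see [2]. The second implies that the constraint does not raise the optimal value. The theorem also leaves open how many cuts are needed.

We drop both assumptions and determine the worst-case number of evaluations in terms of entropy. Let $K$ be a closed convex set of diameter $D$ that is known to contain a solution $p$ of (1.1). Let $M$ be a known number with $f\ge f(p)-M$ on the ball of radius $D$ about $p$. Write $H_K(t)$ for the logarithm of the least size of a $tD$-net of $K$. For $0<\varepsilon\le1/200$, Theorem 3.5 finds a point $x$ with

$$d(x,Tx)\le\varepsilon D,\qquad f(x)\le f(p)+\varepsilon M \tag{1.2}$$

in at most

$$Q(K,\varepsilon)=\min\left\{(\dim K+1)H_K(\varepsilon^4)+1,\ \frac{2H_K(\varepsilon^{11})^2}{\log(1/\varepsilon)}\right\} \tag{1.3}$$

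rounds of at most three evaluations each. Hence the errors in (1.2) decay geometrically whenever $K$ has finite box dimension, with no error bound and no lower curvature bound. Theorem 4.2 shows that neither term of (1.3) can be improved by more than an absolute factor for deterministic methods, in the worst case over spaces.

We do not bound the arithmetic cost of choosing the query points, and we claim no rate for the distance to the solution set. Condition (1.2) is the analogue of the weak optimality used in bilevel optimization [19]. The number (1.3) may be infinite if $K$ is not compact, whereas Theorem 1.1 needs no compactness.

In general Hadamard spaces, Halpern-type iterations reach residual $\varepsilon$ in $O(1/\varepsilon)$ steps [6], and convergence rates are available under regularity assumptions [14]. Logarithmic dependence on $\varepsilon$ is known in special geometries. In $\mathbb R^m$, $O(m\log(1/\varepsilon))$ evaluations suffice for convex minimization [16] and for nonexpansive mappings [10]. Rusciano [17] proved a centerpoint theorem on Hadamard manifolds and deduced a subgradient bound quadratic in the dimension; see [7] for lower bounds. Cutting planes are applied cell by cell on CAT(0) cubical complexes in [8]. Chen, Li and Yannakakis [5] and Haslebacher, Lill, Schnider and Weber [9] treated contractions of $\ell_\infty^m$ and $\ell_p^m$ by centerpoints for nonconvex bisector cuts.

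Our elimination scheme follows that of [5, 9, 17]. Its centerpoint lemma is a variant of Karasev's topological central point theorem [11], applied to an analogue of Kleiner's barycentric simplex [13]. To replace dimension by entropy, we use the random exponential shifts of [15]. The lower bound uses a resisting oracle in the manner of [16], together with the classical fact that finite subsets of the moment curve have no deep points.

## 2 Preliminaries

A Hadamard space is a complete geodesic space in which

$$d((1-t)x\oplus ty,z)^2\le(1-t)d(x,z)^2+td(y,z)^2-t(1-t)d(x,y)^2 \tag{2.1}$$

for all points $x,y,z$ and $t\in[0,1]$. Here $t\mapsto(1-t)x\oplus ty$ is the geodesic from $x$ to $y$. We use the following standard facts from [1, 4]. First,

$$d((1-t)x\oplus ty,(1-t)x'\oplus ty')\le(1-t)d(x,x')+td(y,y'). \tag{2.2}$$

The metric projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive. Gluing two Hadamard spaces at a point gives a Hadamard space.

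For a proper lower semicontinuous convex function $f$ and $\lambda>0$, the resolvent $R_{\lambda f}x$ is the minimizer of $\lambda f+d(x,\cdot)^2/2$. The mapping $R_{\lambda f}$ is nonexpansive, and its fixed points are the minimizers of $f$. By strong convexity, $y=R_{\lambda f}x$ satisfies

$$d(y,p)^2+d(x,y)^2\le d(x,p)^2+2\lambda(f(p)-f(y))\qquad(p\in X). \tag{2.3}$$

Part of our argument needs less structure. By a *convex metric space* we mean a metric space with a continuous operation $(x,y,t)\mapsto(1-t)x\oplus ty$ such that

$$d((1-t)x\oplus ty,z)\le(1-t)d(x,z)+td(y,z). \tag{2.4}$$

This is Takahashi's notion [18] with continuity added. Such spaces are path connected. They include convex subsets of Hadamard spaces and of normed spaces.

Let $K$ be a metric space of diameter $D\in\,]0,\infty[$, and write $B(x,r)$ for closed balls. A *$\delta$-net* is a subset of $K$ whose $\delta$-balls cover $K$. The *entropy* $H_K(t)$ is the natural logarithm of the least cardinality of a $tD$-net, and is $\infty$ if there is no finite one.

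A cover has *multiplicity* at most $k$ if no point lies in more than $k$ of its members. Let $\dim K$ be the supremum of the covering dimensions of the compact subsets of $K$. Thus $\dim K\le m$ means that each compact subset has finite open covers of multiplicity at most $m+1$ by sets of arbitrarily small diameter.

A method knows the space and the numerical parameters. It learns about $T$ and $f$ only by evaluating $T$, $f$ and $R_{\lambda f}$ at points of its choice.

## 3 Main result

We first show that nonconvex cuts can always be made to remove a definite fraction of a finite set. Up to and including Theorem 3.4, $K$ is a convex metric space of diameter $D\in\,]0,\infty[$, and

$$0<\varepsilon\le1/200,\qquad\rho=\varepsilon^4D.$$

For $x,y\in K$, put

$$C(x,y)=\{z\in K\mid d(y,z)<d(x,z)-\rho\}.$$

Let $Z\subset K$ be finite and nonempty, and let $k\in\mathbb N$. We call $x\in K$ a *$k$-center* of $Z$ if

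$$|Z\cap C(x,y)|\le(1-1/k)|Z|\quad\text{for every }y\in K.$$

Let $\Delta$ be the simplex of probability vectors $w=(w_z)_{z\in Z}$, and put $\Phi(w,y)=\sum_zw_zd(y,z)$.

**Lemma 3.1.** *There is a continuous mapping $b\colon\Delta\to K$ such that $\Phi(w,b(w))\le\Phi(w,y)+\rho/2$ for all $w\in\Delta$ and $y\in K$.*

*Proof.* The function $\varphi(w)=\inf_y\Phi(w,y)$ is Lipschitz, since $K$ is bounded. The open sets $\{w\mid\Phi(w,a)<\varphi(w)+\rho/2\}$, $a\in K$, cover $\Delta$. Choose a finite subcover, given by $a_1,\dots,a_l$, and a subordinate partition of unity $\theta(w)=(\theta_1(w),\dots,\theta_l(w))$.

For probability vectors of length $j$, define $c_1=a_1$ and

$$c_j(t_1,\dots,t_j)=(1-t_j)\,c_{j-1}\Big(\frac{t_1}{1-t_j},\dots,\frac{t_{j-1}}{1-t_j}\Big)\oplus t_ja_j,$$

with value $a_j$ when $t_j=1$. Each $c_j$ is continuous; at $t_j=1$ this follows from $d(c_j(t),a_j)\le(1-t_j)D$. By (2.4) and induction, $d(c_l(t),z)\le\sum_it_id(a_i,z)$. Hence $b(w)=c_l(\theta(w))$ satisfies

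$$\Phi(w,b(w))\le\sum_i\theta_i(w)\Phi(w,a_i)\le\varphi(w)+\rho/2.\qquad\square$$

**Lemma 3.2.** *The set $Z$ has a $k$-center in each of the following cases:*

(i) *every compact subset of $K$ has a finite relatively open cover of multiplicity at most $k$ by sets of diameter at most $\rho/2$;*

(ii) $k\ge4D/\rho$.

*Proof.* (i) Take such a cover $U_1,\dots,U_l$ of $b(\Delta)$ by nonempty sets, and choose $x_i\in U_i$. Suppose that no $x_i$ is a $k$-center. Then there are $y_i\in K$ such that the sets $A_i=Z\cap C(x_i,y_i)$ satisfy $|Z\setminus A_i|<|Z|/k$. In particular, any $k$ or fewer of the $A_i$ have a common point.

We claim that

$$b(w)\in U_i\ \Longrightarrow\ w\text{ is not supported in }A_i. \tag{3.1}$$

Indeed, if $b(w)\in U_i$ and $z\in A_i$, then $d(y_i,z)<d(x_i,z)-\rho\le d(b(w),z)-\rho/2$. If $w$ were supported in $A_i$, averaging would contradict Lemma 3.1.

Let $\{\theta_i\}$ be a partition of unity on $\Delta$ subordinate to $\{b^{-1}(U_i)\}$. For $z\in Z$, define

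$$g_z(w)=\max_i\theta_i(w)-\max_{i:\,z\notin A_i}\theta_i(w),$$

where an empty maximum is $0$. These functions are continuous and nonnegative. For each $w$, at most $k$ of the numbers $\theta_i(w)$ are positive, and a common point $z$ of the corresponding $A_i$ has $g_z(w)>0$. Therefore $G(w)=(g_z(w))_{z\in Z}/\sum_zg_z(w)$ defines a continuous self-mapping of $\Delta$.

By Brouwer's theorem, $G(w)=w$ for some $w$. Let $i$ maximize $\theta_i(w)$. Then $b(w)\in U_i$, and $g_z(w)=0$ for every $z\notin A_i$. Thus $w$ is supported in $A_i$, contrary to (3.1).

(ii) Let $w$ be uniform and put $x=b(w)$. Given $y\in K$, let $\alpha$ be the proportion of $Z$ outside $C(x,y)$. Then

$$-\rho/2\le\Phi(w,y)-\Phi(w,x)\le-(1-\alpha)\rho+\alpha D.$$

Hence $\alpha\ge\rho/(2(D+\rho))\ge\rho/(4D)\ge1/k$. $\square$

The next lemma supplies covers of small multiplicity without any assumption on dimension. Its probabilistic argument is that of [15].

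**Lemma 3.3.** *Suppose that $K$ has a $\delta$-net $E$ with $N$ points, and put $k=\lceil\log(3N)/\log(1/\varepsilon)\rceil$. Then $K$ has a finite open cover of multiplicity at most $k$ by sets of diameter at most $10\delta\log(3N)/\varepsilon$.*

*Proof.* Let $r_a$, $a\in E$, be independent exponential random variables with rate $\gamma=\varepsilon/(3\delta)$. Put

$$\psi_a(x)=r_a-d(x,a),\qquad\psi=\max_{a\in E}\psi_a,\qquad U_a=\{x\mid\psi_a(x)>\psi(x)-\delta\}.$$

The $U_a$ form an open cover. Since $\psi\ge-\delta$, we have $U_a\subset B(a,r_a+2\delta)$.

Call $c\in E$ *bad* if $\psi_a(c)>\psi(c)-3\delta$ for at least $k+1$ indices $a$. The functions $\psi_a$ and $\psi$ are $1$-Lipschitz. So if $x$ lies in $k+1$ of the $U_a$, then any net point within $\delta$ of $x$ is bad.

We estimate the probability that a given $c$ is bad, and may assume $N>k$. Almost surely the numbers $\psi_a(c)$ are distinct. Condition on the $(k+1)$st largest value $s$, on its index, and on the set $I$ of the $k$ indices with larger values. The variables $\psi_a(c)$, $a\in I$, are then independent, each conditioned to exceed $s$. By memorylessness, each is below $s+3\delta$ with probability at most $1-e^{-3\gamma\delta}\le\varepsilon$. Thus $c$ is bad with probability at most $\varepsilon^k\le1/(3N)$.

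A bad point therefore exists with probability at most $1/3$. Also, $\max_ar_a>\log(3N)/\gamma$ with probability at most $1/3$. Choose an outcome for which neither event occurs. The multiplicity is then at most $k$, and the diameters are at most $4\delta+6\delta\log(3N)/\varepsilon\le10\delta\log(3N)/\varepsilon$. $\square$

**Theorem 3.4.** *Suppose that $Q(K,\varepsilon)<\infty$. There is a deterministic rule which, in round $n$, names a point $x_n\in K$ and receives an arbitrary reply $y_n\in K$, with the following properties. It stops after at most $Q(K,\varepsilon)$ rounds, and for every $p\in K$ there is a round $n$ in which*

$$d(y_n,p)\ge d(x_n,p)-3\varepsilon^4D. \tag{3.2}$$

*Proof.* We choose a net $Z_1$, with $N$ points, and an integer $k$ such that every nonempty finite subset of $K$ has a $k$-center.

If the first term of (1.3) is the minimum, let $Z_1$ be a smallest $\varepsilon^4D$-net and put $k=\dim K+1$. Lemma 3.2 (i) applies.

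Otherwise, let $Z_1$ be a smallest $\varepsilon^{11}D$-net and take $k$ from Lemma 3.3. If $\log(3N)\le\varepsilon^{-5}$, the sets in that lemma have diameter at most $10\varepsilon^5D\le\rho/2$, so Lemma 3.2 (i) applies. If $\log(3N)>\varepsilon^{-5}$, then $k\ge\varepsilon^{-5}/\log(1/\varepsilon)\ge4\varepsilon^{-4}$, so Lemma 3.2 (ii) applies.

As long as $Z_n\ne\varnothing$, let

$$x_n\text{ be a }k\text{-center of }Z_n,\qquad Z_{n+1}=Z_n\cap C(x_n,y_n).$$

Since $|Z_{n+1}|\le(1-1/k)^nN$, there are at most $k\log N+1$ rounds. In the first case this is the required bound.

In the second case, connectedness of $K$ gives $2N\varepsilon^{11}D\ge D$, so $\log N\ge10\log(1/\varepsilon)$. Hence

$$k\le\frac{\log N}{\log(1/\varepsilon)}+2\le\frac65\cdot\frac{\log N}{\log(1/\varepsilon)},$$

and $k\log N+1\le2(\log N)^2/\log(1/\varepsilon)$.

Finally, given $p\in K$, choose $z\in Z_1$ with $d(z,p)\le\rho$. In the round that removes $z$, we have $d(y_n,z)\ge d(x_n,z)-\rho$. The triangle inequality gives (3.2). $\square$

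We can now solve problem (1.1).

**Theorem 3.5.** *Let $X$ be a Hadamard space, $K\subset X$ a closed convex set of diameter $D\in\,]0,\infty[$, $M>0$, and $0<\varepsilon\le1/200$. Suppose that $Q(K,\varepsilon)<\infty$. There is a deterministic method, depending only on these data, with the following property.*

*Let $T\colon X\to X$ be nonexpansive and let $f$ be proper, lower semicontinuous and convex. Suppose that $p\in K\cap\operatorname{Fix}T$ satisfies $f(p)<\infty$ and $f\ge f(p)-M$ on $B(p,D)$. Then the method evaluates each of $T$, $f$ and a resolvent of $f$ at most $Q(K,\varepsilon)$ times, and returns a point $x$ with*

$$d(x,Tx)\le\varepsilon D,\qquad f(x)\le f(p)+\varepsilon M,\qquad d(x,K)\le\varepsilon D.$$

*Proof.* Put $\lambda=\varepsilon^2D^2/(48M)$. Run the rule of Theorem 3.4 with the replies $y_n=P_Kv_n$, where

$$v_n=\begin{cases}\frac12x_n\oplus\frac12Tx_n&\text{if }d(x_n,Tx_n)>\varepsilon D/3,\\[2pt] R_{\lambda f}x_n&\text{otherwise.}\end{cases}$$

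Call $v_n$ a *candidate* if it arises from the second case and $d(x_n,v_n)\le\varepsilon D/3$. The method returns a candidate with the least value of $f$. Every candidate is within $\varepsilon D/3$ of $K$ and satisfies

$$d(v_n,Tv_n)\le2d(v_n,x_n)+d(x_n,Tx_n)\le\varepsilon D.$$

It remains to find a candidate with $f(v_n)\le f(p)+\varepsilon M$. Suppose that there is none. We show that in every round

$$d(v_n,p)^2\le d(x_n,p)^2-\varepsilon^3D^2/24. \tag{3.3}$$

In the first case, (2.1) and $d(Tx_n,p)\le d(x_n,p)$ give a decrease of at least $\varepsilon^2D^2/36$. This implies (3.3).

In the second case, convexity of $f$ on the geodesic from $p$ to $v_n$ gives

$$f(p)-f(v_n)\le M\max\{1,d(v_n,p)/D\}.$$

If $d(v_n,p)>D$, then (2.3) yields $d(v_n,p)^2\le D^2+\varepsilon^2D\,d(v_n,p)/24$, so $d(v_n,p)\le2D$. Thus $f(p)-f(v_n)\le2M$ in any event. If $v_n$ is not a candidate, (2.3) now gives a decrease of at least

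$$\varepsilon^2D^2/9-4\lambda M=\varepsilon^2D^2/36.$$

If $v_n$ is a candidate, then $f(v_n)>f(p)+\varepsilon M$, and (2.3) gives a decrease of at least $2\lambda\varepsilon M=\varepsilon^3D^2/24$. This proves (3.3).

Since $d(x_n,p)\le D$, it follows that in every round

$$d(y_n,p)\le d(v_n,p)\le d(x_n,p)-\varepsilon^3D/48<d(x_n,p)-3\varepsilon^4D.$$

This contradicts (3.2). $\square$

If $f$ is $G$-Lipschitz, one may take $M=GD$. We next estimate $Q$ in two standard settings. The implied constants are absolute.

**Corollary 3.6.** (i) *If $X$ is an $m$-dimensional Hadamard manifold with sectional curvature at least $-\sigma^2$, where $\sigma\ge0$, and $K$ is a ball of radius $R$, then*

$$Q(K,\varepsilon)=O\big(m^2(\sigma R+\log(1/\varepsilon))\big).$$

(ii) *If the Hadamard space $X$ is a union of $\mu$ closed sets, each isometric to a convex subset of $\mathbb R^m$, then every $K$ as in Theorem 3.5 satisfies*

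$$Q(K,\varepsilon)=O\big(m\log\mu+m^2\log(1/\varepsilon)\big).$$

*Proof.* In both cases $\dim K\le m$; in (ii) this is the finite sum theorem for covering dimension. A maximal $\delta$-separated subset of $K$ is a $\delta$-net. For $\delta=\varepsilon^4D$, volume comparison bounds its size by $(4R/\delta)^me^{2\sigma Rm}$ in (i), and by $\mu(3D/\delta)^m$ in (ii). Now use the first term of (1.3). $\square$

For example, the space of phylogenetic trees with $n$ leaves [3] consists of $(2n-3)!!$ orthants of dimension $n-2$. There $O(n^2\log(n/\varepsilon))$ evaluations suffice.

Restarting the method gives a counterpart of Theorem 1.1 with geometric rates.

**Corollary 3.7.** *Suppose that (1.1) has a nonempty solution set $S$. Let $u\in X$ and $p=P_Su$. Let $K$ and $M$ be given and satisfy the assumptions of Theorem 3.5 for this $p$, and suppose that $H_K(t)\le s\log(1/t)$ for $0<t\le1/2$. Then there is a sequence $\{x_n\}$, with $x_n$ computed from at most $n$ evaluations, such that $d(x_n,S)\to0$ and*

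$$d(x_n,Tx_n)\le Ce^{-cn},\qquad f(x_n)\le f(p)+Ce^{-cn}$$

*for all large $n$. Here $c>0$ depends only on $s$, and $C$ only on $D$ and $M$. If $\operatorname{argmin}_Xf\cap\operatorname{Fix}T\ne\varnothing$, the sequence can be chosen so that, in addition, $x_n\to P_Su$.*

*Proof.* We have $Q(K,\varepsilon)\le242s^2\log(1/\varepsilon)$. Run Theorem 3.5 successively with $\varepsilon_j=200^{-2^j}$, $j\ge0$, and let $x_n$ be the latest output available after $n$ evaluations. The runs up to $j+1$ cost $O(s^22^j)$ evaluations, which gives the rates.

The set $K$ is compact and $d(x_n,K)\to0$, so every subsequence has a cluster point. Each cluster point lies in $S$, by continuity of $T$ and lower semicontinuity of $f$. Hence $d(x_n,S)\to0$.

Now suppose that $\operatorname{argmin}_Xf\cap\operatorname{Fix}T$ is nonempty, so that it equals $S$. Put $J=R_f$ and $Uv=\frac12Tv\oplus\frac12Jv$. By (2.2), $U$ is nonexpansive, and it fixes $p$. Apply Theorem 3.5 to $U$ and the objective $d(u,\cdot)$, with $M=D$. The output $v_j$ for $\varepsilon_j$ satisfies

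$$d(v_j,Uv_j)\le\varepsilon_jD,\qquad d(u,v_j)\le d(u,p)+\varepsilon_jD,\qquad d(v_j,p)\le2D.$$

By (2.1),

$$\tfrac14d(Tv_j,Jv_j)^2\le d(v_j,p)^2-d(Uv_j,p)^2\le4\varepsilon_jD^2.$$

So both $d(v_j,Tv_j)$ and $d(v_j,Jv_j)$ are at most $3\sqrt{\varepsilon_j}D$. Every cluster point of $\{v_j\}$ therefore lies in $S\cap B(u,d(u,p))=\{p\}$, and compactness gives $v_j\to p$.

Use $Jv_j$ as the output of run $j$. It tends to $p$, and its residual for $T$ is at most $9\sqrt{\varepsilon_j}D$. By (2.3), $f(Jv_j)-f(p)\le6\sqrt{\varepsilon_j}D^2$. The rates follow as before. $\square$

Without an objective, the CAT(0) inequality is not needed.

**Corollary 3.8.** *Let $K$ be a complete convex metric space of diameter $D\in\,]0,\infty[$ that satisfies (2.2). Let $0<\varepsilon\le1/200$ and $Q(K,\varepsilon)<\infty$. For every nonexpansive $T\colon K\to K$, a point $x$ with $d(x,Tx)\le\varepsilon D$ can be found with at most $Q(K,\varepsilon)$ evaluations of $T$.*

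*Proof.* Fix $a\in K$. The mapping $Ux=(1-\varepsilon/2)Tx\oplus(\varepsilon/2)a$ is a $(1-\varepsilon/2)$-contraction; let $p$ be its fixed point. Use the replies $y_n=Ux_n$ in Theorem 3.4. If $d(x_n,Tx_n)>\varepsilon D$, then $2d(x_n,p)\ge d(x_n,Ux_n)>\varepsilon D/2$. Hence $d(y_n,p)<d(x_n,p)-\varepsilon^2D/8$. By (3.2), this cannot happen in every round. $\square$

In particular, $O(m^2\log(1/\varepsilon))$ evaluations suffice on compact convex subsets of any $m$-dimensional normed space. For contractions of $\ell_p^m$, a bound of this form is due to [9].

## 4 Optimality

We construct a tree of thin polytopes in which each branching takes many evaluations to resolve. Fix integers $h\ge4$ and $L\ge5$, and put $\tau=1/L$. Write points of $\mathbb R\times\mathbb R^{2h}$ as $x=(t,\xi)$, with Euclidean norm $|\cdot|$. For $1\le i\le h^2$, let

$$v_i=(1,\tau u_i),\qquad u_i=c_h(i,i^2,\dots,i^{2h}),$$

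where $c_h>0$ is chosen so that all $|u_i|\le1$. Let $P$ be the convex hull of $0$ and the $v_i$. Every $x=(t,\xi)\in P$ has the form

$$x=\sum_i\theta_iv_i,\qquad\theta_i\ge0,\qquad\sum_i\theta_i=t\le1. \tag{4.1}$$

**Lemma 4.1.** *There is $\Gamma\ge1$, depending only on $h$, with the following property. For every $A\subset\{1,\dots,h^2\}$ with $|A|\ge h$ and every $x=(t,\xi)\in P$, there is a linear functional $\ell$ such that*

$$\|\ell\|\le\Gamma L,\qquad\max_i|\ell(v_i)|\le\Gamma, \tag{4.2}$$

*$\ell(x)\ge t$, and $\ell(v_i)>0$ for at most $2|A|/h$ indices $i\in A$.*

*Proof.* Choose numbers $\frac12=\alpha_0<\dots<\alpha_h=h^2+\frac12$ in $\mathbb Z+\frac12$ so that each interval $]\alpha_{j-1},\alpha_j[$ contains at most $\lceil|A|/h\rceil\le2|A|/h$ elements of $A$. Put

$$\pi(s)=\prod_{j=0}^h(s-\alpha_j),\qquad\pi_j(s)=\pi(s)^2\Big(\frac1{s-\alpha_{j-1}}-\frac1{s-\alpha_j}\Big)\quad(1\le j\le h).$$

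Each $\pi_j$ is a polynomial of degree $2h$, and it is positive only on $]\alpha_{j-1},\alpha_j[$. The sum telescopes:

$$\sum_{j=1}^h\pi_j(s)=\frac{h^2\pi(s)^2}{(s-\alpha_0)(\alpha_h-s)}.$$

This is positive at $s=1,\dots,h^2$. Multiply all the $\pi_j$ by one positive constant so that their sum is at least $h$ at these points.

Since $\deg\pi_j\le2h$, there is a linear functional $\ell_j$ with $\ell_j(v_i)=\pi_j(i)$ for all $i$. By (4.1), $\sum_j\ell_j(x)\ge ht$, so $\ell_j(x)\ge t$ for some $j$. Take $\ell=\ell_j$. Only finitely many polynomials occur as $A$ varies, and they do not depend on $L$. This gives (4.2). $\square$

**Theorem 4.2.** *For each integer $m\ge9$ there is $\varepsilon_m>0$ such that the following holds. Let $0<\varepsilon<\varepsilon_m$ and*

$$24m\log(1/\varepsilon)\le H\le\varepsilon^{-1/5}.$$

*Then there is a compact Hadamard space $X$, with $\dim X\le m$ and $H_X(\varepsilon^{11})\le H$, that has this property: every deterministic method which, for all nonexpansive $T\colon X\to X$ with a fixed point, returns $x$ with $d(x,Tx)\le\varepsilon\operatorname{diam}X$ makes at least $mH/150$ evaluations for some such $T$.*

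*Proof.* Put

$$h=\Big\lfloor\frac{m-1}2\Big\rfloor,\qquad q=\Big\lfloor\frac{h\log h}3\Big\rfloor,\qquad L=\Big\lfloor\frac H{4\log h}\Big\rfloor.$$

Then $h\ge4$ and $q\ge1$. For small $\varepsilon$ we have $L\ge5$ and

$$Lq\ge\frac H{8\log h}\cdot\frac{h\log h}6\ge\frac{mH}{150}.$$

We shall show that $Lq$ evaluations are necessary. We use the constants

$$\kappa=1+4\tau,\quad\beta=\frac\tau q,\quad\Lambda=2+\Gamma^qL,\quad r=\frac\beta{2\Lambda},\quad\lambda=\frac r{2\Lambda}.$$

*Step 1: the space.* Start with one copy of $P$. At each point $v_i$, attach a new copy of $P$ by its point $0$, and continue until there are $L$ generations. The resulting space $X$ is a compact Hadamard space of dimension at most $2h+1\le m$. Its diameter $D$ lies in $[1,3L]$.

There are at most $h^{2L}$ copies, and for $\delta\le1$ each has a $\delta$-net with at most $(5/\delta)^m$ points. Hence

$$H_X(\varepsilon^{11})\le2L\log h+12m\log(1/\varepsilon)\le H.$$

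*Step 2: the mappings.* An *instance* consists of the following data.

- Copies $P_1,\dots,P_L$ and *exits* $e_k\in P_k$. Here $P_1$ is the initial copy, $e_k$ is one of the points $v_i$ of $P_k$, and $P_{k+1}$ is attached at $e_k$.
- Linear functionals $\ell_{k,j}$, for $1\le k\le L$ and $1\le j\le q$, that satisfy (4.2) and $\ell_{k,j}(e_k)\le0$.

Put $\ell_{k,0}=0$. In the coordinates of $P_k$, define

$$\phi_{k,j}(x)=\kappa(1-t)+\Gamma^{q-j}\ell_{k,j}(x)-j\beta,\qquad g_k(x)=\max\Big\{|x-e_k|,\ \max_{0\le j\le q}\phi_{k,j}(x)\Big\}.$$

All these functions are convex and $\Lambda$-Lipschitz, and

$$g_k(e_k)=0,\quad g_k(0)=\kappa,\quad g_k(x)\ge|x-e_k|,\quad g_k(x)\ge\kappa-\kappa|x|. \tag{4.3}$$

On the convex set $Y=P_1\cup\dots\cup P_L$, let

$$F(x)=\kappa^{-k}g_k(x)+\sum_{i=k}^{L-1}\kappa^{-i}\qquad(x\in P_k).$$

These formulas agree at the exits. Extend $F$ to $X$ by $F(x)=F(P_Yx)+\Lambda d(x,Y)$. Then $F$ is $\Lambda$-Lipschitz, and it is convex on each copy.

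To see that $F$ is convex on $X$, consider a geodesic crossing a gluing point. We need the two one-sided derivatives pointing away from that point to have nonnegative sum. If the copy of the later generation is not one of the $P_k$, the derivative into it is $\Lambda$, and the other is at least $-\Lambda$. At $e_k$, (4.3) shows that the derivatives into $P_k$ and $P_{k+1}$ are at least $\kappa^{-k}$ and $-\kappa^{-k}$, respectively. Thus $F$ is convex.

Put $p=e_L$. Adding the third inequality of (4.3) along the chain gives

$$F(x)\ge\kappa^{-L}d(x,p)\ge e^{-4}d(x,p),\qquad F(p)=0.$$

The mapping of the instance is $T=R_{\lambda F}$. It is nonexpansive and fixes $p$.

Comparing $Tx$ with $x$ in the definition of the resolvent gives $d(x,Tx)\le2\lambda\Lambda=r$. So $Tx$ is determined by the restriction of $F$ to $B(x,r)$. Moreover, (2.3) and the triangle inequality give

$$\lambda e^{-4}d(Tx,p)\le\lambda F(Tx)\le d(x,Tx)\,d(Tx,p).$$

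If $p\notin B(x,r)$, then $Tx\ne p$, and therefore

$$d(x,Tx)\ge\lambda e^{-4}>\varepsilon D. \tag{4.4}$$

For the last inequality, note that $\lambda e^{-4}/D\ge cL^{-4}\ge c\varepsilon^{4/5}$, where $c>0$ depends only on $m$, and take $\varepsilon_m$ small.

*Step 3: answering the queries.* We build an instance while the method runs. There are $L$ stages of $q$ queries each. If the method stops early, we treat its output as the next query and repeat it until all stages are complete.

At the start of stage $k$, the copy $P_k$ and the data of the earlier stages are fixed. Set $A=\{1,\dots,h^2\}$. Given the $j$th query $x$ of this stage, let $x'=(t,\xi)$ be its projection onto $P_k$. Choose $\ell_{k,j}$ by Lemma 4.1 for $A$ and $x'$, and delete from $A$ all $i$ with $\ell_{k,j}(v_i)>0$. The lemma remains applicable, since after $j\le q$ deletions

$$|A|\ge(1-2/h)^jh^2\ge e^{-3q/h}h^2\ge h.$$

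At the end of the stage, choose $e_k=v_i$ with $i\in A$.

We claim that $F$ on $B(x,r)$ is already determined when $\ell_{k,j}$ has been chosen. For $i>j$, (4.1) and (4.2) give

$$\Gamma^{q-i}\ell_{k,i}(x')\le\Gamma^{q-j}t\le\Gamma^{q-j}\ell_{k,j}(x').$$

Hence $\phi_{k,j}(x')-\phi_{k,i}(x')\ge\beta$, whatever the later choices are. Also, (4.1) gives $|x'-e_k|\le(1-t)(1+\tau)+2\tau t$ for every possible exit. Since $\tau\le1/5$,

$$\phi_{k,j}(x')-|x'-e_k|\ge3\tau(1-t)+(1-2\tau)t-\tau\ge2\tau\ge\beta.$$

As $2\Lambda r=\beta$, the function $\phi_{k,j}$ dominates $|\cdot-e_k|$ and all later $\phi_{k,i}$ on $V=P_k\cap B(x',r)$. Thus $g_k=\max_{i\le j}\phi_{k,i}$ on $V$. Moreover, $e_k\notin V$, because $\phi_{k,j}(e_k)\le-j\beta<0$.

The projection onto $P_k$ maps $B(x,r)$ into $V$. Consequently, each point of $B(x,r)$ is of one of three kinds.

- It lies outside $P_k$ and its descendants, where $F$ was fixed in earlier stages.
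- It lies in $V$, where $F$ has just been determined.
- It lies in a branch attached at some $v_i\in V$. Then $v_i\ne e_k$, so $F=F(v_i)+\Lambda d(\cdot,v_i)$ there.

This proves the claim. We can therefore answer the query with the value $Tx$ common to all completions of the instance. Since $p$ projects to $e_k\notin V$, we also have $p\notin B(x,r)$.

After $L$ stages we have one instance consistent with all answers, and (4.4) holds at each of the $Lq$ points treated. If the method made fewer than $Lq$ evaluations, its output is one of these points and is incorrect. $\square$

Taking $f=0$ and $K=X$, Theorem 4.2 shows that the first term of (1.3) is optimal up to an absolute factor. For $H=24m\log(1/\varepsilon)$, its lower bound equals

$$\frac{H^2}{3600\log(1/\varepsilon)},$$

so the second term is optimal as well. With this choice, the dimension of $X$ and its entropy at scale $\varepsilon^{11}$ are at most of the order of those of a Euclidean $m$-ball. Nevertheless, $X$ requires order $m^2\log(1/\varepsilon)$ evaluations, while $O(m\log(1/\varepsilon))$ suffice on the ball [10]. These examples are singular spaces, and they do not settle the optimal dependence on $m$ in Corollary 3.6 (i).
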